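# Half-Logarithmic Regret Overhead for Untuned Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Index algorithms for the combinatorial multi-armed bandit (CMAB) score each of $m$ arms and play the $k$ highest. In the CMOSS algorithm of Ye et al., a score depends only on the arm's own rewards and on one parameter, which is tuned differently for $k\le m/2$ and $k>m/2$. We ask whether a single score of this kind, chosen from the horizon alone, can be nearly minimax optimal for all $m$ and $k$. We prove that no such score comes within a polylogarithmic factor of the minimax rate. The optimal factor is $\sqrt{h(m)}$, where $h$ is a half-logarithm: $h(h(x))=\ln x$. An explicit algorithm, H-CMOSS, attains $O(\sqrt{h(m)})$, and $o(\sqrt{h(m)})$ is impossible. We also determine the trade-off between the two regimes and the cost of knowing only one of $m$ and $k$. Finally, we show that one random number per round, shared by all arms, removes the barrier. It gives an index that uses none of $m$, $k$ and the horizon $T$, has regret $O(\sqrt{kmT})$ for $k\le m/2$, and loses less than a logarithm for $k>m/2$.

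## 1 Introduction

In the stochastic multi-armed bandit (MAB), a player pulls one of $m$ arms in each of $T$ rounds and competes with the arm of largest mean. The UCB algorithm [3] has worst-case regret $O(\sqrt{mT\log T})$. MOSS [2] reaches the minimax rate $\sqrt{mT}$ by inserting $m$ and $T$ into the confidence radius.

Many applications require $k$ arms per round. A small $k$ describes a platform that features its best few items. A $k$ close to $m$ describes one that withdraws its worst few. The minimax rates of these two tasks have different forms [10, 13, 18]. For large $T$ they are, up to constants,

$$
B(m,k,T)=\begin{cases}\sqrt{kmT}, & k\le m/2,\\[2pt] (m-k)\sqrt{T\ln\frac{m}{m-k}}, & k>m/2.\end{cases}
$$

CUCB [4, 10] matches the first rate up to a factor $\sqrt{\log T}$. HYBRID [18] matches both, but it solves a convex program in each round.

Ye, Wang, Liu and Li [17] proposed CMOSS, which gives an arm with $n$ observations and empirical mean $\hat\mu$ the index

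$$
\min\Big\{1,\ \hat\mu+\sqrt{\tfrac1n\ln^+\tfrac1{\delta n}}\Big\}.
$$

They match both rates up to logarithms of $k$ and $m$. This index is *frozen*: it depends only on the arm's own rewards and does not change while the arm is idle. Each item can therefore keep its own score, and the platform only has to sort.

The analysis in [17] chooses $\delta$ from $m$ and $k$, with a different formula in each regime. The experiments, which have at most 40 arms, use $\delta=1/T$ throughout. This suggests a question: **can one frozen score serve both to feature the best items and to withdraw the worst, for catalogues of every size?**

### 1.1 Our results

Call the ratio of worst-case regret to $B(m,k,T)$ the *overhead*. For a frozen index that knows only $T$, we show that the optimal overhead is $\sqrt{h(m)}$, where $h\circ h=\ln$. This function grows faster than every power of $\ln m$ and more slowly than $\exp((\ln m)^\varepsilon)$ for every $\varepsilon>0$. Table 1 places this result beside our other bounds.

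**Table 1.** Overheads of index algorithms, with $L=\ln\frac m{m-k}$. A star marks a bound whose growth in $m$ cannot be improved by any frozen index with the same information, in the sense of the cited theorem.

| Algorithm | Index uses | $k\le m/2$ | $k>m/2$ |
|---|---|---|---|
| CMOSS, as analyzed in [17] | $m,k,T$ | $O(\log k)$ | $O(\sqrt{\log k\log(m-k)/L})$ |
| CMOSS, Theorem 3(i) | $m,k,T$ | $O(1)$ | $O(1)$ |
| CMOSS, Theorem 3(ii) $\star$ | $T$ and one of $m,k$ | $O(\sqrt{\ln m})$ | $O(\sqrt{\ln m})$ |
| H-CMOSS, Theorem 1 $\star$ | $T$ | $O\big(\sqrt{h(m/k)}\big)$ | $O\big(\sqrt{h(m/(m-k))}\big)$ |
| Shared radius, Theorem 4 | one shared random number per round | $O(1)$ | $O(L^{1/2+\varepsilon})$ |

The obstruction is the following. To find one good arm among many, an index must abandon arms quickly, so it occasionally abandons a good one. This risk is affordable when there is only one good arm. When nearly all arms are good, the index is likely to abandon one of them, and a bad arm then takes its place. Our proofs rest on three ideas.

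1. **A common level.** We bound regret from below by the times at which individual indices cross a fixed level. The same level works for every $m$ and $k$, and no assumption on the form of the index is needed.

2. **Transfer between regimes.** Squared overhead $a$ for playing one of $m$ arms forces squared overhead $\Omega(m)$ for omitting one of $e^{O(a)}$ arms. Balancing the two gives $h(e^{h(m)})=m$, which the half-logarithm solves.

3. **Charging through shared randomness.** If all radii are enlarged in the same round, an underestimated good arm is played unless poorly estimated bad arms occupy its place. This bounds its idle time without any tuning.

### 1.2 Related work

**Multi-Armed Bandits (MAB).** Frozen indices go back to Gittins [6], and analyzing an index through its running minimum is classical; see Weber [16]. Confidence levels depending on $T/n$ are due to Lai [11]. Lattimore [12] compares the worst-case behavior of several such levels. Our upper bounds use the split into underestimation and overestimation from [2, 17].

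The closest impossibility result is by Gore and Kalyanakrishnan [7]. They show that an index which depends only on an arm's own history, and is recomputed only when the arm is pulled, cannot have polylogarithmic instance-dependent regret. Their proof compares two-armed and three-armed problems and forces the rates in $T$ to be closed under self-composition. We allow the horizon to be known and study worst-case regret. Our functional equation concerns the number of arms, and it arises only with multiple plays.

**Stochastic Combinatorial Multi-Armed Bandits (CMAB).** The rate $B$ is already attained by HYBRID, with a regularizer tuned to $m$ and $k$ [18]. Theorem 3(i) shows as a by-product that CMOSS attains it too. Our main subject is what remains attainable without tuning. We know of no earlier lower bound that links the two regimes.

**Randomized indices.** Sharing a random confidence multiplier among the arms is the idea of RandUCB, due to Vaswani et al. [15]. Their worst-case bound for $k=1$ is $\tilde O(\sqrt{mT})$. With independent perturbations, Gaussian Thompson sampling has worst-case regret $\Theta(\sqrt{mT\ln m})$ [1]. MOTS [8] removes that logarithm by using $m$ and $T$. Theorem 4 proves a logarithm-free bound for a RandUCB-type index, for every $k\le m/2$. As in [1], its proof pays the inverse probability of a sufficiently optimistic draw.

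**Fractional iterates.** Half-iterates of the exponential were studied by Kneser [9] and also occur in circuit complexity [14]. Our explicit $h$ comes from the generalized logarithm of Clenshaw and Olver [5].

## 2 Preliminaries

There are $m$ arms with means $\mu_1,\dots,\mu_m$. The reward vectors lie in $[0,1]^m$ and are i.i.d. across rounds. Their coordinates may be correlated. In round $t$ the player selects a set $A_t$ of exactly $k$ arms, where $1\le k<m$, and observes their rewards.

Fix a set $A^*$ of $k$ arms with the largest means. We call its members *good* and the other arms *bad*. The expected regret is

$$
\mathbb E[R(T)]=\mathbb E\sum_{t=1}^T\Big(\sum_{j\in A^*}\mu_j-\sum_{i\in A_t}\mu_i\Big).
$$

A *frozen index* is a sequence of measurable maps $\phi_n:[0,1]^n\times[0,1]\to[-\infty,\infty]$ for $n\ge0$. After $n$ observations, arm $i$ has index

$$
I_i(n)=\phi_n(X_{i,1},\dots,X_{i,n},\omega_i).
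$$

Here the $X_{i,\ell}$ are its observed rewards, and the $\omega_i$ are independent uniform seeds. All arms use the same maps. The player selects the $k$ largest indices and breaks ties toward smaller labels.

The maps may always depend on $T$. The index is *untuned* if they depend on neither $m$ nor $k$. An index that reads the arm's label or the times of its pulls obtains information about $m$ or $k/m$, and is outside this class.

Let $\mathcal R(m,k,T)$ be the supremum of the expected regret over all instances. The overhead is $P(m,k,T)=\mathcal R(m,k,T)/B(m,k,T)$.

**Notations.** We write $d=\min\{k,m-k\}$, $L=\ln\frac m{m-k}$, $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. The current number of pulls of arm $i$ is $T_i$, and the mean of its first $n$ observations is $\hat\mu_{i,n}$. We set $C_0=10^5$. The half-logarithm is

$$
h(x)=\begin{cases}x/\sqrt e, & \sqrt e\le x\le e,\\ \sqrt e\,\ln x, & e\le x\le e^{\sqrt e},\\ \exp(h(\ln x)), & x\ge e^{\sqrt e}.\end{cases}
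$$

A function $a:[2,\infty)\to[1,\infty)$ is *regular* if it is continuous and nondecreasing, and

$$
a(s)\ge\ln s,\qquad a(\lambda s)\le2\lambda^{2/3}a(s)\qquad\text{for all }s\ge2,\ \lambda\ge1.
$$

## 3 H-CMOSS Algorithm and Its Regret Analysis

Section 3.1 presents the algorithm and the main theorems. Section 3.2 derives them from four lemmas. Sections 3.3 and 3.4 treat partial tuning and shared randomness. All lemmas are proved in Appendix A.

### 3.1 The H-CMOSS algorithm

> **Algorithm 1.** CMOSS with exploration function $g$
>
> **Input:** horizon $T$ and a nondecreasing function $g:(0,\infty)\to[0,\infty)$.
>
> 1. For every arm $i$, set $T_i\leftarrow0$ and $\bar\mu_i\leftarrow1$.
> 2. For $t=1,\dots,T$:
>    - Play the set $A_t$ of the $k$ arms with the largest $\bar\mu_i$.
>    - For each $i\in A_t$, update $T_i$ and the empirical mean $\hat\mu_i$, and set $\bar\mu_i\leftarrow\min\big\{1,\ \hat\mu_i+\sqrt{g(T/T_i)/T_i}\big\}$.

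CMOSS is the case $g(s)=\ln^+\frac{s}{\delta T}$. **H-CMOSS** is the case $g(s)=2h(\max\{s,2\})$. Its index is frozen and untuned. With a heap, a round needs $k$ index evaluations and $O(k\log m)$ comparisons.

**Theorem 1.**

*(i) For all $1\le k<m$ and all $T$, H-CMOSS satisfies $P(m,k,T)\le52\sqrt{h(m/d)}$.*

*(ii) If an untuned frozen index satisfies $P(m,k,T)\le r(m)$ for all $m,k,T$, then*

$$
\limsup_{m\to\infty}\frac{r(m)^2}{h(m)}\ge\frac1{2C_0}.
$$

Theorem 1 is the balanced point of a trade-off. Let $a,b:[2,\infty)\to[1,\infty)$ be nondecreasing. Call the pair $(a,b)$ *attainable* if some untuned frozen index satisfies, for all $m,k,T$,

$$
P(m,k,T)^2\le\begin{cases}a(m/k), & k\le m/2,\\ b(m/(m-k)), & k>m/2.\end{cases}
$$

**Theorem 2.** *Consider the condition*

$$
b\big(e^{a(s)}\big)\ge s\qquad\text{for all }s\ge2.\tag{1}
$$

*(i) If $a$ is regular and $(a,b)$ satisfies (1), then $(Ca,Cb)$ is attainable, where $C=3\cdot27^2a(2)$.*

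*(ii) If $(a,b)$ is attainable, then $(4C_0a,4C_0b)$ satisfies (1).*

For regular $a$, condition (1) therefore characterizes attainability up to a constant multiple. At one end, a logarithmic $a$ requires a polynomial $b$. At the other, $a(s)=s^{2/3}$ permits $b(x)=O((\ln x)^{3/2})$. Each regime alone admits polylogarithmic overhead, but the two together do not.

### 3.2 Regret analysis for semi-bandit feedback

We first record the properties of $h$.

**Lemma 1.** *The function $h$ is regular. It satisfies $h(h(x))=\ln x$ for $x\ge e$ and $h(e^{h(s)})=s$ for $s\ge2$. As $x\to\infty$,*

$$
(\ln x)^{\omega(1)}\le h(x)\le\exp\big((\ln x)^{o(1)}\big).
$$

The upper bounds come from one inequality with a free scale $s$. This scale enters only the analysis, so it may depend on $m$ and $k$.

**Lemma 2.** *Let $s\ge1$ satisfy $g(s)\ge1$ and $g(\lambda s)\le2\lambda^{2/3}g(s)$ for all $\lambda\ge1$. Then Algorithm 1 has*

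$$
\mathbb E[R(T)]\le\Big(3d\sqrt s+\frac{10(m-k)}{\sqrt s}\Big)\sqrt{g(s)T}+2k\sqrt{sT}\sum_{\ell\ge0}2^{\ell/2}e^{-g(2^\ell s)}.
$$

**Proof of Theorems 1(i) and 2(i).** Let $a$ be regular and take $g(s)=2a(\max\{s,2\})$. For $s\ge2$, regularity gives $e^{-g(2^\ell s)}\le e^{-a(s)}/(2^\ell s)$. Lemma 2 then yields

$$
\mathbb E[R(T)]\le\Big(5d\sqrt s+\frac{15(m-k)}{\sqrt s}\Big)\sqrt{a(s)T}+7ke^{-a(s)}\sqrt T.
$$

If $k\le m/2$, the choice $s=m/k$ gives

$$
\mathbb E[R(T)]\le27\sqrt{a(m/k)\,kmT}.\tag{2}
$$

If $k>m/2$ and $a(s)\ge L$, then $ke^{-a(s)}\le m-k$. Hence

$$
\mathbb E[R(T)]\le27(m-k)\sqrt{s\,a(s)\,T}\qquad\text{whenever }s\ge2\text{ and }a(s)\ge L.\tag{3}
$$

When $L\ge a(2)$, choose $s$ with $a(s)=L$. Condition (1) gives $s\le b(m/(m-k))$, so $P^2\le27^2\,b(m/(m-k))$. When $L<a(2)$, choose $s=2$. Since $L>\ln2$, this gives $P^2\le3\cdot27^2a(2)$.

This proves Theorem 2(i). By Lemma 1 we may take $a=b=h$, and $27\sqrt{3h(2)}<52$ gives Theorem 1(i). ∎

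For the lower bounds, consider an arbitrary frozen index. Take independent arms and draw their seeds and reward sequences in advance. Define the running minimum

$$
M_i(n)=\min_{0\le\ell<n}I_i(\ell).
$$

Its law depends on the distribution of arm $i$, but not on $m$, $k$ or the other arms.

**Lemma 3 (Level lemma).** *Give the bad arms the smallest labels. Fix $c\in[-\infty,\infty]$ and integers $1\le n\le N\le T/3$. Let $G$ count the good arms with $M_j(N)\le c$, and let $F$ count the bad arms with $M_i(n)\ge c$. On every sample path, bad arms are pulled at least $\min\{GN,Fn\}$ times in total.*

We apply Lemma 3 to two instances at the same level. Arms of mean $1/2$ are good in the first instance and bad in the second. A change of measure on a single arm connects the two.

**Lemma 4 (Transfer lemma).** *Fix a frozen index. Suppose that $k\le m/2$, $a\ge1$, $T\ge C_0am/k$ and $\mathcal R(m,k,T)\le\sqrt{a\,kmT}$. Then the same index satisfies, for all $1\le k'<m'$,*

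$$
\mathcal R(m',k',T)\ge\min\big\{m'-k',\ k'e^{-C_0a}\big\}\sqrt{aTm/k}.
$$

Take $k=1$, $m'=\lceil e^{C_0a}\rceil+1$ and $k'=m'-1$. Then $m'\le e^{2C_0a}$, so $B(m',k',T)^2\le2C_0aT$. Lemma 4 gives $\mathcal R(m',k',T)^2\ge amT$. Thus, for $m\ge2$, $a\ge1$ and $T\ge C_0am$,

$$
P(m,1,T)^2\le a\quad\Longrightarrow\quad P(m',m'-1,T)^2\ge\frac m{2C_0}.\tag{4}
$$

**Proof of Theorems 1(ii) and 2(ii).** Suppose $(a,b)$ is attainable and let $s\ge2$. Apply (4) with $m=\lfloor s\rfloor$, the number $a(s)$, and a sufficiently large $T$. Monotonicity gives

$$
b\big(e^{2C_0a(s)}\big)\ge\frac{\lfloor s\rfloor}{2C_0}\ge\frac s{4C_0},
$$

which proves Theorem 2(ii).

If Theorem 1(ii) fails, there is a positive $\eta<1/(2C_0)$ such that $r(m)^2\le\eta h(m)$ for all large $m$. Apply (4) with $a=\eta h(m)$ and large $m$. Then $m'$ is also large, and $m'\le e^{h(m)}$. By Lemma 1,

$$
\frac m{2C_0}\le r(m')^2\le\eta\,h\big(e^{h(m)}\big)=\eta m,
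$$

a contradiction. ∎

Allowing logarithms of $T$ does not remove the obstruction. Suppose $P$ were bounded by a polynomial in $\ln(mT)$, and apply (4) with $m=\lfloor\sqrt T\rfloor$. Then $a$ and $\ln(m'T)$ would be polylogarithmic in $T$. But (4) gives $P(m',m'-1,T)^2=\Omega(\sqrt T)$, a contradiction.

### 3.3 Extension to partial tuning

Knowing either $m$ or $k$ lowers the squared overhead from a half-logarithm to a logarithm. The next theorem proves this. It also gives the best overhead of an untuned index as a function of $T$ alone.

**Theorem 3.**

*(i) CMOSS with $\delta=\frac{m-k}{kT}$ has $P(m,k,T)=O(1)$.*

*(ii) CMOSS with $\delta=\frac1{mT}$ or $\delta=\frac1{kT}$ has $P(m,k,T)=O(\sqrt{\ln m})$. Both bounds are optimal in the following sense.*

- *A frozen index that does not depend on $k$ has $\max_kP(m,k,T)^2\ge\ln(m-1)/C_0$ for all large $m$ and all $T\ge m\ln m$.*
- *Fix $k$. If a frozen index does not depend on $m$ and has $P(m,k,T)\le r(m)<\infty$ for all $m>k$ and all $T$, then $\liminf_m r(m)^2/\ln m\ge1/(2C_0)$.*

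*(iii) The infimum of $\sup_{m,k}P(m,k,T)$ over untuned frozen indices is $\Theta(T^{1/4})$ as $T\to\infty$.*

**Proof.** *Upper bounds in (i) and (ii).* Let $\delta\le\frac{m-k}{kT}$. Apply Lemma 2 with $g(u)=\ln^+\frac u{\delta T}$ and $s=e(m-k)/d$. Its hypotheses hold because $g(s)\ge1$ and $g(\lambda s)=g(s)+\ln\lambda$. Its last term is at most $7k\delta T\sqrt{T/s}\le7(m-k)\sqrt{T/s}$. Therefore

$$
\mathbb E[R(T)]\le16\sqrt{d(m-k)T\,\ln\frac{e(m-k)}{d\,\delta T}}.\tag{5}
$$

For $\delta=\frac{m-k}{kT}$, the logarithm equals $1$ if $k\le m/2$ and is at most $1+L\le3L$ otherwise. For the other two values of $\delta$ it is at most $\ln(em^2)$.

*Lower bounds in (ii).* First put $a=\ln(m-1)/C_0$, which is at least $1$ for large $m$. Suppose $P^2\le a$ for every $k$. Lemma 4, applied to $(m,1)$ and $(m,m-1)$, gives $amT\le aT\ln m$, which is false.

Next fix $k$, let $m\ge2k$, and put $a=\max\{1,r(m)^2\}$. Apply Lemma 4 to $(m,k)$ and $(2k,k)$ with $T$ large. It gives $2r(2k)^2\ge e^{-2C_0a}m/k$. Taking logarithms and letting $m\to\infty$ proves the claim.

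*Part (iii).* For the upper bound use the regular function $a(s)=\sqrt T+\ln s$. If $k\le m/2$ and $m/k\le T$, apply (2). If $k>m/2$ and $L\le\sqrt T$, apply (3) with $s=2$. Both give $P=O(T^{1/4})$. In the remaining cases, $\mathcal R\le dT\le T^{1/4}B$.

For the lower bound, suppose $P^2\le a$ for all $m,k$, where $a\ge1$. Put $m=\lfloor T/(C_0a)\rfloor$. If $m<2$, then $a>T/(2C_0)$. Otherwise (4) gives $a\ge m/(2C_0)\ge T/(4C_0^2a)$. In both cases $a\ge\sqrt T/(2C_0)$. ∎

These bounds also describe the choice $\delta=1/T$. By (5), it has $P(m,1,T)^2=O(\ln m)$. By (4), for infinitely many $m'$ and all sufficiently large $T$, its overhead for omitting one of $m'$ arms is at least a fixed positive power of $m'$. This is an asymptotic statement and does not conflict with the experiments in [17].

### 3.4 Extension to a shared random radius

We now leave the frozen class and let all arms read one common random number in each round, as in RandUCB [15].

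> **Algorithm 2.** Shared random radius
>
> **Input:** a constant $p>2$.
>
> For $t=1,2,\dots$:
>
> 1. Draw $Z_t$ independently, with $\Pr(Z_t\ge z)=z^{-p}$ for $z\ge1$.
> 2. Set $\bar\mu_i\leftarrow\hat\mu_i+Z_t/\sqrt{T_i}$ for every arm, with $\bar\mu_i=+\infty$ if $T_i=0$.
> 3. Play the $k$ arms with the largest $\bar\mu_i$, and update their counts and empirical means.

Like CUCB, this takes $O(m)$ operations per round. The index uses none of $m$, $k$ and $T$.

**Theorem 4.** *For all $m,k,T$, Algorithm 2 satisfies*

$$
\mathbb E[R(T)]\le C_p\sqrt{d(m-k)T}\,\Big(1+\ln\frac kd\Big)^{1/2+p/4},
$$

*where $C_p$ depends only on $p$. Thus its regret is $O(\sqrt{kmT})$ for $k\le m/2$, and its overhead is $O(L^{p/4})$ for $k>m/2$.*

The main step is to bound how long underestimated good arms stay idle. For $n,w\in\{1,2,4,\dots\}$, let $S_t(n,w)$ be the set of good arms that satisfy, at the start of round $t$,

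$$
n\le T_j<2n\qquad\text{and}\qquad\frac w2<\sqrt n\,(\mu_j-\hat\mu_j)\le w.
$$

**Lemma 5.** *Under Algorithm 2,*

$$
U(n,w):=\mathbb E\sum_{t=1}^T|S_t(n,w)\setminus A_t|\le\min\Big\{T\min\{d,ke^{-w^2/2}\},\ 36(4w)^p(m-k)n\Big\}.
$$

Each such idle arm costs at most $w/\sqrt n$ per round. After multiplication by this cost, the first bound decreases geometrically along dyadic $n$ and the second increases geometrically. The sum over $n$ is therefore controlled by the point where they cross, so no logarithm of $T$ appears. Appendix A.2 completes the proof.

## 4 Conclusion and Future Work

Featuring a few arms and omitting a few arms place conflicting demands on a frozen index. The optimal squared overhead is constant when $m$ and $k$ are known, logarithmic when one of them is known, and half-logarithmic when neither is. A shared random radius avoids the half-logarithm and needs no horizon.

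Several questions remain. We do not know whether the overhead $L^{1/2+\varepsilon}$ for $k>m/2$ can be removed by another shared-radius index. We have not optimized the constants, and the lower bounds take effect only at very large $m$, so the size of the effect in practice is open. Finally, under cascading feedback a selected arm may go unobserved, and Lemma 3 would need a replacement.

## Appendix A: Technical Proofs of Section 3

### A.1 Proofs of Section 3.2

The observations of any one arm, continued with fresh samples after round $T$, form an i.i.d. sequence. Our upper bounds apply concentration to one arm at a time, so they allow correlation within a round. We begin with a standard fact.

**Lemma 6.** *Let $\hat\mu_n$ be the mean of the first $n$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$. For real $x>0$, let $V_x=\sup_{n\ge x}(\mu-\hat\mu_n)$. Then for $u\ge0$ and $y>0$,*

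$$
\Pr(V_x>u)\le e^{-2xu^2},\qquad\mathbb E(V_x-u)^+\le\frac{e^{-2xu^2}}{\sqrt{2x}},\qquad\sum_{n\ge1}\mathbb E(\hat\mu_n-\mu-y)^+\le\frac1{2y}.
$$

**Proof.** By Hoeffding's lemma, $\exp(4un(\mu-\hat\mu_n)-2nu^2)$ is a nonnegative supermartingale starting at $1$. If $V_x>u$, it reaches $e^{2xu^2}$. Ville's inequality gives the first bound.

Integrating the first bound gives

$$
\mathbb E(V_x-u)^+\le e^{-2xu^2}\int_0^\infty e^{-2xv^2}\,dv\le\frac{e^{-2xu^2}}{\sqrt{2x}}.
$$

Finally, by Hoeffding's inequality, the sum in the third bound is at most

$$
\int_y^\infty\sum_{n\ge1}e^{-2nv^2}\,dv\le\int_y^\infty\frac{dv}{2v^2}=\frac1{2y}.\qquad∎
$$

**Proof of Lemma 1.** The pieces of $h$ agree at their endpoints. By induction, $h$ is continuous, increasing and piecewise smooth.

The identity $h(h(x))=\ln x$ is immediate on $[e,e^{\sqrt e}]$. It also holds on $[e^{\sqrt e},e^e]$, where $h(x)=x^{1/\sqrt e}$. For $x\ge e^e$ it follows by induction from $h(h(x))=\exp(h(h(\ln x)))$.

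For $s\ge e$, we now have $h(e^{h(s)})=e^{h(h(s))}=s$. For $2\le s\le e$, we have $h(e^{h(s)})=\sqrt e\,h(s)=s$.

To check regularity, let $\kappa(x)=xh'(x)/h(x)$. On $[\sqrt e,e^{\sqrt e}]$ we have $\kappa\le1$. Beyond that interval,

$$
\kappa(x)=\kappa(\ln x)\,\frac{h(\ln x)}{\ln x}.
$$

If $\kappa\le1$ on $[\sqrt e,X]$, then $h(y)/y\le1/\sqrt e$ there, and so $\kappa\le1/\sqrt e<2/3$ on $[e^{\sqrt e},e^X]$. By induction this bound holds on all of $[e^{\sqrt e},\infty)$. Integrating, for $s\ge2$ and $\lambda\ge1$,

$$
h(\lambda s)\le\big(e^{\sqrt e}/2\big)^{1/3}\lambda^{2/3}h(s)\le2\lambda^{2/3}h(s).
$$

Since $h(y)\le y$, we have $\ln x=h(h(x))\le h(x)$ for $x\ge e$. On $[2,e]$ we have $h(x)\ge1\ge\ln x$. Thus $h$ is regular.

Regularity implies $h(y)=o(y)$. For large $x$,

$$
h(x)=\exp\exp h(\ln\ln x)=\exp\big((\ln x)^{o(1)}\big).
$$

In particular $h(y)=y^{o(1)}$. Hence $\ln x=h(h(x))=h(x)^{o(1)}$, which is the lower estimate. ∎

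**Proof of Lemma 2.** If $s>T$, the bound exceeds $dT$ and there is nothing to prove. Otherwise put

$$
n_0=T/s\ge1,\qquad\rho(x)=\sqrt{g(T/x)/x},\qquad y=\rho(n_0).
$$

The function $\rho$ is nonincreasing. For a good arm $j$, define

$$
\zeta_j=\sup_{n\ge1}\big(\mu_j-\hat\mu_{j,n}-\rho(n)\big)^+.
$$

Then $\bar\mu_j\ge\mu_j-\zeta_j$ at all times, including when the index is truncated at $1$.

*Decomposition.* In round $t$, pair each $i\in A_t\setminus A^*$ with a distinct $j\in A^*\setminus A_t$. There are at most $d$ pairs, and each satisfies $\bar\mu_i\ge\bar\mu_j$. If $T_i=0$, use $\mu_j-\mu_i\le1$. If $T_i=n\ge1$, then

$$
\begin{aligned}
\mu_j-\mu_i&\le\zeta_j+\hat\mu_{i,n}-\mu_i+\rho(n)\\
&\le3y+(\zeta_j-y)^++(\hat\mu_{i,n}-\mu_i-y)^++(\rho(n)-y)^+.
\end{aligned}
$$

A bad arm is played at most once with any given count $n$, and the last term vanishes for $n\ge n_0$. Summing and applying Lemma 6 gives

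$$
\mathbb E[R(T)]\le3dTy+T\sum_{j\in A^*}\mathbb E(\zeta_j-y)^++(m-k)\Big(1+\frac1{2y}+\sum_{1\le n\le n_0}\rho(n)\Big).\tag{6}
$$

The first term equals $3d\sqrt{s\,g(s)T}$.

*Bad arms.* For $n\le n_0$, the growth assumption gives $\rho(n)\le\sqrt{2g(s)}\,n_0^{1/3}n^{-5/6}$. Hence $\sum_{n\le n_0}\rho(n)\le6\sqrt{2g(s)n_0}$. Also $1+\frac1{2y}\le\frac32\sqrt{g(s)n_0}$. The last term of (6) is therefore at most $10(m-k)\sqrt{g(s)T/s}$.

*Good arms.* Put $n_\ell=2^{-\ell}n_0$. Splitting the counts into $n>n_0$ and the blocks $(n_\ell/2,n_\ell]$ gives

$$
(\zeta_j-y)^+\le(V_{n_0}-y)^++\sum_{\ell\ge0}\big(V_{n_\ell/2}-\rho(n_\ell)\big)^+.
$$

By Lemma 6, the $\ell$-th summand has expectation at most $2^{\ell/2}e^{-g(2^\ell s)}/\sqrt{n_0}$. The first term has expectation at most $e^{-2g(s)}/\sqrt{2n_0}$, which is below the bound for $\ell=0$. Thus

$$
\mathbb E(\zeta_j-y)^+\le\frac2{\sqrt{n_0}}\sum_{\ell\ge0}2^{\ell/2}e^{-g(2^\ell s)}.
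$$

Substituting into (6) finishes the proof. ∎

**Proof of Lemma 3.** Call a bad arm *high* if its current index is at least $c$. Call a good arm *high* if its current index exceeds $c$. All other arms are *low*. Because bad arms win ties against good arms, every high arm ranks above every low arm.

Suppose first that no low arm is played in the first $2N$ rounds. Each of the $G$ good arms becomes low at some count below $N$, so it is played fewer than $N$ times in those rounds. It is therefore idle at least $N$ times. In every round, the number of idle good arms equals the number of played bad arms. Hence there are at least $GN$ bad pulls.

Suppose instead that a low arm is played in some round $t_0\le2N$. Then all $m-k$ idle arms in that round are low. Their indices do not change, so the next round begins with at least $m-k$ low arms, and again every idle arm is low. By induction, every high arm is played in every round from $t_0$ on.

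Each of the $F$ bad arms stays high until it has been played $n$ times. Since $t_0+n-1\le T$, each receives at least $n$ pulls. Hence there are at least $Fn$ bad pulls. ∎

**Proof of Lemma 4.** Put

$$
s=\frac mk,\qquad N=\Big\lfloor\frac T3\Big\rfloor,\qquad n=\Big\lceil\frac Ns\Big\rceil,\qquad\Delta=65\sqrt{\frac{as}T}.
$$

The assumption on $T$ gives $N\ge T/4$ and $\Delta\le1/4$. Also $n\le N$.

Let $\Pr_-$, $\Pr_0$ and $\Pr_+$ denote the laws of the seed and rewards of one Bernoulli arm with mean $\frac12-\Delta$, $\frac12$ and $\frac12+\Delta$, respectively. Choose a median $c$ of $M(N)$ under $\Pr_0$, so that

$$
\Pr\nolimits_0(M(N)\le c)\ge\tfrac12,\qquad\Pr\nolimits_0(M(N)\ge c)\ge\tfrac12.
$$

We use the following fact in Steps 1 and 3. A binomial variable with $\ell$ trials and success probability at least $1/2$ is at least $\ell/2$ with probability at least $1/2$.

*Step 1: an inferior arm crosses the level quickly.* We claim that the event $E=\{M(n)<c\}$ has $\Pr_-(E)>1/2$. Suppose not. Consider $k$ good arms of mean $\frac12$ and $m-k$ bad arms of mean $\frac12-\Delta$.

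The counts $G$ and $F$ in Lemma 3 are independent binomials. With probability at least $1/4$, both $G\ge k/2$ and $F\ge(m-k)/2\ge m/4$. On this event, $\min\{GN,Fn\}\ge kN/4\ge kT/16$. Therefore

$$
\mathcal R(m,k,T)\ge\frac{\Delta kT}{64}=\frac{65}{64}\sqrt{a\,kmT},
$$

contrary to the hypothesis.

*Step 2: a superior arm sometimes does so too.* The event $E$ depends only on the seed and the first $n-1\le T/(3s)$ rewards. The KL divergence per reward between $\Pr_-$ and $\Pr_+$ is

$$
2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.
$$

The binary divergence satisfies $\mathrm{kl}(u,v)\ge u\ln(1/v)-\ln2$. By data processing,

$$
\frac12\ln\frac1{\Pr_+(E)}-\ln2\le\frac{16\cdot65^2}3\,a.
$$

Hence $\Pr_+(E)\ge e^{-C_0a}$. Since $M(N)\le M(n)$, it follows that

$$
q:=\Pr\nolimits_+(M(N)\le c)\ge e^{-C_0a}.
$$

*Step 3: the second instance.* Consider $k'$ good arms of mean $\frac12+\Delta$ and $m'-k'$ bad arms of mean $\frac12$. Apply Lemma 3 with both sample sizes equal to $N$. Then $G\sim\mathrm{Bin}(k',q)$. Independently, $F\ge z:=\lceil(m'-k')/2\rceil$ with probability at least $1/2$.

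For $u\ge0$ we have $\frac12\min\{u,1\}\le1-e^{-u}\le\min\{u,1\}$. Since $z\ge1$,

$$
\mathbb E\min\{G,z\}\ge z\big(1-\mathbb Ee^{-G/z}\big)\ge z\big(1-e^{-k'q/(2z)}\big)\ge\tfrac14\min\{k'q,\ m'-k'\}.
$$

The expected regret is therefore at least

$$
\Delta N\,\mathbb E\min\{G,F\}\ge\frac{\Delta T}{32}\min\{k'q,\ m'-k'\}\ge\sqrt{asT}\,\min\big\{k'e^{-C_0a},\ m'-k'\big\}.\qquad∎
$$

### A.2 Proofs of Section 3.4

**Proof of Lemma 5.** Write $S_t=S_t(n,w)$. At most $d$ good arms are idle in any round. A good arm can belong to $S_t$ only if its $V_n$ exceeds $w/(2\sqrt n)$, which has probability at most $e^{-w^2/2}$ by Lemma 6. This proves the first bound.

For the second bound, call round $t$ *large* if $Z_t\ge4w$. Call a bad arm *settled* if $T_i\ge32n$ and $\hat\mu_i-\mu_i\le1/\sqrt n$. By Hoeffding's inequality, the expected number of times a given bad arm is played while unsettled is at most

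$$
32n+\sum_{\ell\ge1}e^{-2\ell/n}\le33n.
$$

*Idle members in large rounds.* Let $\theta=\min_{j\in A^*}\mu_j$. For $j\in S_t$ and a settled bad arm $i$,

$$
\bar\mu_j\ge\theta+\frac{Z_t/\sqrt2-w}{\sqrt n},\qquad\bar\mu_i\le\theta+\frac{1+Z_t/(4\sqrt2)}{\sqrt n}.
$$

In a large round, $3Z_t/(4\sqrt2)>2w\ge w+1$, so $\bar\mu_j>\bar\mu_i$. Thus, if some member of $S_t$ is idle in a large round, every played bad arm is unsettled. The number of played bad arms is $|A^*\setminus A_t|\ge|S_t\setminus A_t|$. Consequently

$$
\mathbb E\sum_{t\le T}\mathbf 1\{Z_t\ge4w\}\,|S_t\setminus A_t|\le33(m-k)n.\tag{7}
$$

*Played members.* Suppose $T>4n$. The first $4n$ rounds contain $4n(m-k)$ idle arm–round pairs. An arm with fewer than $2n$ pulls after those rounds accounts for more than $2n$ of them, so there are at most $2(m-k)$ such arms. Only these arms can belong to $S_t$ later. Each is played at most $n$ times while its count lies in $[n,2n)$. Hence

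$$
\sum_{4n<t\le T}|S_t\cap A_t|\le2(m-k)n.\tag{8}
$$

This also holds trivially when $T\le4n$.

*All rounds.* The set $S_t$ is determined before $Z_t$ is drawn, and a round is large with probability $(4w)^{-p}$. By (7) and (8),

$$
\mathbb E\sum_{4n<t\le T}|S_t|=(4w)^p\,\mathbb E\sum_{4n<t\le T}\mathbf 1\{Z_t\ge4w\}\,|S_t|\le35(4w)^p(m-k)n.
$$

The first $4n$ rounds contribute at most $4nd\le(4w)^p(m-k)n$ to $U(n,w)$. Adding the two contributions proves the second bound. ∎

**Proof of Theorem 4.** Put

$$
Q=\sqrt{d(m-k)T},\qquad n_0=\frac{dT}{m-k},\qquad y=n_0^{-1/2}.
$$

If $n_0<1$, the regret is at most $dT\le Q$. Assume $n_0\ge1$. Then $Q=ydT=(m-k)/y\ge m-k$.

Pair played bad arms $i$ with idle good arms $j$, as in Lemma 2. Pairs with $T_i=0$ cost at most $m-k\le Q$ in total. In every other pair, $\bar\mu_j\le\bar\mu_i<\infty$, so $T_j\ge1$ and

$$
\mu_j-\mu_i\le(\hat\mu_i-\mu_i)+\frac{Z_t}{\sqrt{T_i}}+(\mu_j-\bar\mu_j)^+.
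$$

We sum each of the three terms over all such pairs.

*Estimation error of bad arms.* By Lemma 6, the expected sum is at most $ydT+(m-k)/(2y)=\frac32Q$.

*Radii of bad arms.* Fix $\gamma=(p+2)/2\in(2,p)$, and let $\gamma'<2$ be its conjugate exponent. Young's inequality gives

$$
\frac{Z_t}{\sqrt n}\le y\Big(Z_t^{\gamma}+(n_0/n)^{\gamma'/2}\Big).
$$

There are at most $d$ pairs per round, and each bad arm is played at most once with each count. Counts above $n_0$ have $(n_0/n)^{\gamma'/2}\le1$. The expected sum is therefore at most

$$
y\Big(dT\,\mathbb EZ_1^\gamma+dT+\frac{(m-k)n_0}{1-\gamma'/2}\Big)=O_p(Q).
$$

*Underestimation of good arms.* Suppose $\mu_j>\bar\mu_j$, and choose a dyadic $n$ with $n\le T_j<2n$. Since $Z_t\ge1$, we have $\sqrt n(\mu_j-\hat\mu_j)>1/2$. Thus $j\in S_t(n,w)$ for some dyadic $w\ge1$, and its contribution is at most $w/\sqrt n$.

For $\alpha,\beta>0$, summing two geometric series over dyadic $n$ gives

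$$
\sum_n\min\{\alpha/\sqrt n,\ \beta\sqrt n\}\le7\sqrt{\alpha\beta}.
$$

Lemma 5 then bounds the expected sum by

$$
\sum_{n,w}\frac w{\sqrt n}\,U(n,w)\le42\cdot2^p\,Q\sum_ww^{1+p/2}\sqrt{\min\Big\{1,\frac kde^{-w^2/2}\Big\}}.
$$

Let $\Lambda=1+\ln(k/d)$. The terms with $w^2\le4\Lambda$ are dominated by a geometric sum of size $O_p(\Lambda^{1/2+p/4})$. When $w^2>4\Lambda$, the square root is at most $e^{-w^2/8}$, so these terms sum to $O_p(1)$.

Adding the three contributions gives $\mathbb E[R(T)]=O_p\big(Q\Lambda^{1/2+p/4}\big)$. Finally, $\Lambda=1$ for $k\le m/2$, and $\Lambda\le3L$ for $k>m/2$. ∎
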